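# Sharp Thresholds for the Sample Complexity of Transformers on Autoregressively Generated Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure-to-measure transformers have polynomial sample complexity on independent sub-Gaussian tokens. Cole, Nelsen, and Furuya asked for analogous results on autoregressively generated tokens. We determine how far such results extend when one attention layer generates the tokens from its own past outputs. The answer is governed by the norm $a$ of the query–key matrix. For standard Gaussian noise, $a<1$, and small value matrices, the token distribution converges at a polynomial rate, whose optimal exponent we identify. For a two-dimensional head, the error after $N$ tokens becomes $\exp(-\Theta(\sqrt{\log N}))$ at $a=1$ and an explicit negative power of $\log N$ for $a>1$. For general noise with tails $e^{-r^2/\beta}$, the threshold is $a\beta=1$. Below it, small value matrices give the rate of independent sampling. Above it, we construct a head whose token distribution almost surely fails to converge. Both negative results hold for arbitrarily small nonzero value matrices.

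## 1 Introduction

A generative transformer (Vaswani et al., 2017) writes its own context: every new token is computed from the earlier ones and then joins them. The mean-field theory of transformers replaces a long context by a probability measure (Vuckovic et al., 2020; Sander et al., 2022). To apply this theory to generation, one must know whether the empirical measure of the generated tokens converges, and how quickly.

Cole et al. (2026) developed the theory for sub-Gaussian measures. They proved that transformers preserve this class and are Hölder continuous on it. They deduced an error bound $\widetilde O(N^{-\gamma/d})$ for $N$ independent and identically distributed (iid) tokens, where $\gamma$ is a Hölder exponent. Their conclusion asks for analogs of this bound for autoregressively generated tokens.

We study this question for their cross-attention layer $\Gamma$. A fresh noise vector $Z_{n+1}$ queries the empirical measure $\mu_n$ of the first $n$ tokens, and the output $\Gamma(\mu_n,Z_{n+1})$ becomes the next token. If the value matrices vanish, the tokens are iid. One might therefore expect the iid theory to survive whenever they are small. For bounded noise this is true. For sub-Gaussian noise it is true only below a threshold on the query–key matrices. Above that threshold, typical tokens can attend to rarer ones, which attended to still rarer ones. A short chain then links the bulk of the distribution to the few most extreme tokens.

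### 1.1 Main Contributions

**(C1) Sample complexity below the threshold.** Suppose the value matrices are small. If the noise is $(\alpha,\beta)$-sub-Gaussian and $a\beta<1$, the $n$th token is within $O(n^{-1/2})$ in mean of the $n$th term of an iid sequence. The bound of Cole et al. then extends to the generated tokens. For standard Gaussian noise, a polynomial rate holds whenever $a<1$; see Section 3.1.

**(C2) Lower bounds for Gaussian noise.** For a diagonal head on $\mathbb R^2$ with value weight $v\in(0,1)$, the expected Wasserstein error is as follows; see Section 3.2.

| Query–key norm | Error after $N$ generated tokens |
|---|---|
| $a<1$ | at least $N^{-\min\{1/2,\,1-a^2\}-o(1)}$, matching (C1) |
| $a=1$ | $\exp\big(-(2+o(1))\sqrt{\log(1/v)\log N}\big)$ |
| $a>1$ | $(\log N)^{-\log(1/v)/(2\log a)+o(1)}$ |

**(C3) Failure of the law of large numbers.** Whenever $a\beta>1$, there are a sub-Gaussian noise law and a head for which $\mu_N$ almost surely has no limit. One example works for every positive value weight; see Section 3.3.

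### 1.2 Related Work

**Sample complexity of transformers.** Bohbot et al. (2025), Cole et al. (2026), and Baptista et al. (2026) prove polynomial rates for iid sub-Gaussian inputs. Closest to (C2) is Yang (2026). For iid Gaussian inputs, he shows that the sharp exponent for pooled Lipschitz statistics of one head is $\min\{1/2,1/(1+a^2)\}$, with or without a causal mask. This exponent is positive for every $a$. We use Yang's extremal head and his device of bounding the pooled noise from below by the attention paid to extreme keys. In his setting the outputs are not fed back into the context. Feedback is what produces the transition in (C2).

**Generation as a reinforced process.** Ildiz et al. (2024) relate generation by self-attention to context-conditioned Markov chains. Blumer et al. (2026) study the limiting token frequencies of transformers by stochastic approximation. Both work with a finite vocabulary. For general self-interacting chains, Del Moral and Miclo (2004) obtain rates under uniform contraction assumptions. Benaïm et al. (2002) exhibit non-convergent occupation measures on a compact space when the interaction is strong enough. Our negative results come from unbounded support, and they persist as the value weight tends to zero.

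**Techniques.** Our upper bounds use kernel mean embeddings (Gretton et al., 2012) and adapt the convexity argument behind Proposition 3.2 of Cole et al. Our lower bounds use a change of measure along a distinguished path. That idea comes from branching processes (Lyons et al., 1995) and, combined with Jensen's inequality, from particle Monte Carlo (Andrieu et al., 2018).

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert space, or operator norm, $\mathsf W_1$ the $1$-Wasserstein distance, and $f_\#\mu$ the pushforward. The positive constants $c$ and $C$ may change between lines and never depend on the number of tokens. We set $\varepsilon_1(N)=N^{-1/2}$, $\varepsilon_2(N)=N^{-1/2}\log(1+N)$, and $\varepsilon_d(N)=N^{-1/d}$ for $d\ge3$.

## 2 Background

### 2.1 Mean-Field Transformers on Sub-Gaussian Measures

For $\alpha\ge1$ and $\beta>0$, the class $\mathrm{SG}_{\alpha,\beta}(\mathbb R^d)$ consists of the probability measures with $\mu(\|x\|>r)\le\alpha e^{-r^2/\beta}$ for all $r>0$. The union of these classes is $\mathrm{SG}(\mathbb R^d)$. An attention layer is a map

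$$\Gamma(\mu,z)=z+\sum_{h=1}^H V_h\,\frac{\int y\,e^{\langle z,A_hy\rangle}\,\mu(dy)}{\int e^{\langle z,A_hy\rangle}\,\mu(dy)},\qquad A_h,V_h\in\mathbb R^{d\times d},$$

where the output matrices have been absorbed into the $V_h$. A mean-field transformer $\mathsf T$ is a finite composition of such layers and ReLU networks, in which each layer takes the current token distribution as its context. We abbreviate its output measure by $\mathsf T[\mu]=\mathsf T(\mu,\cdot)_\#\mu$.

We use two known results.

- **Stability** (Cole et al., 2026, Theorems 3.3 and 3.5). If $\mu$ is sub-Gaussian, so is $\mathsf T[\mu]$. For $d\ge3$ and any $\alpha,\beta$, there are $C$ and $\gamma_{\mathsf T}\in(0,1)$ such that $\mathsf W_1(\mathsf T[\mu],\mathsf T[\nu])\le C\,\mathsf W_1(\mu,\nu)^{\gamma_{\mathsf T}}$ on $\mathrm{SG}_{\alpha,\beta}(\mathbb R^d)$. Only Corollary 3.2 uses this result.
- **Independent sampling** (Fournier and Guillin, 2015, Theorem 1). The empirical measure of $N$ iid samples from $\mu\in\mathrm{SG}(\mathbb R^d)$ has expected $\mathsf W_1$ distance at most $C\varepsilon_d(N)$ from $\mu$.

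### 2.2 Autoregressively Generated Tokens

Fix a noise law $\eta\in\mathrm{SG}(\mathbb R^d)$, and let $Z_1,Z_2,\dots$ be iid with law $\eta$. The tokens generated by $\Gamma$ are

$$X_{n+1}=\Gamma(\mu_n,Z_{n+1}),\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \mu_0=\delta_0. \tag{2.1}$$

In particular, $X_1=Z_1$. Given the past, $X_{n+1}$ has law $\Psi(\mu_n)$, where $\Psi(\mu)=\Gamma(\mu,\cdot)_\#\eta$ is the cross-attention operator. An **equilibrium** is a fixed point of $\Psi$ in $\mathrm{SG}(\mathbb R^d)$. It plays the role of the population law in the iid theory.

**Remark 2.1.** Our counterexamples also cover generation in which the query is the latest token. Put $\widetilde X_n=(X_n,Z_{n+1})$, and let $\widetilde\mu_n$ be the corresponding empirical measure. Then
$$\widetilde X_{n+1}=\mathsf T(\widetilde\mu_n,\widetilde X_n)+(0,Z_{n+2})$$
for a one-layer transformer $\mathsf T$. Its attention reads keys and values from the first block, reads queries from the second, and writes to the second. Its feedforward map is $(x,z)\mapsto(z,0)$. Lower bounds transfer because $\mu_n$ is a marginal of $\widetilde\mu_n$.

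## 3 Main Results

### 3.1 Sample Complexity Below the Threshold

We first identify a regime in which the generated tokens behave like independent ones.

**Theorem 3.1.** *Let $a>0$, and assume one of the following.*

*(i) $\eta\in\mathrm{SG}_{\alpha,\beta}(\mathbb R^d)$, $a\beta<1$, and $\gamma=1/2$.*

*(ii) $\eta=\mathcal N(0,I_d)$, $a<1$, and $\gamma\in(0,1/2]$ satisfies $\gamma<1-a^2$.*

*Then there are $v_0>0$ and $C$ with the following property. Every layer with $\max_h\|A_h\|\le a$ and $\sum_h\|V_h\|\le v_0$ has an equilibrium $\mu^*$ such that the iid tokens $X_n^*=\Gamma(\mu^*,Z_n)\sim\mu^*$ satisfy*
$$\mathbb E\|X_n-X_n^*\|\le Cn^{-\gamma}\quad\text{for all }n\ge1.$$
*In case (i), $v_0$ and $C$ depend only on $\alpha$, $\beta$, and $a$. In both cases,*
$$\mathbb E\,\mathsf W_1(\mu_N,\mu^*)=O\big(N^{-\gamma}+\varepsilon_d(N)\big).$$

A Hölder estimate cannot be iterated to prove this, because the exponent deteriorates at each step. Instead, we embed measures in the Hilbert space of the kernel $e^{b\langle x,y\rangle}$. For a suitable $b$, the operator $\Psi$ contracts toward $\mu^*$ in that space. The proof is in Appendix A.1.

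The theorem gives a positive answer to the question of Cole et al. in this regime.

**Corollary 3.2.** *In case (i) of Theorem 3.1, let $d\ge3$ and let $\mathsf T$ be any mean-field transformer. Then*
$$\mathbb E\,\mathsf W_1\big(\mathsf T[\mu_N],\mathsf T[\mu^*]\big)\le CN^{-\gamma_{\mathsf T}/d},$$
*where $\gamma_{\mathsf T}$ is a Hölder exponent of $\mathsf T$ on a class $\mathrm{SG}_{\widehat\alpha,\widehat\beta}(\mathbb R^d)$ determined by $\alpha,\beta,a,d$.*

A compactly supported noise law is $(\alpha,\beta)$-sub-Gaussian for arbitrarily small $\beta$, with $\alpha$ depending on $\beta$. For such noise, Theorem 3.1 applies to all query–key matrices. The next two subsections show that neither threshold can be raised for unbounded noise.

### 3.2 Lower Bounds for Gaussian Noise

Consider the single head on $\mathbb R^2$ given by

$$\eta=\mathcal N(0,I_2),\qquad A=\begin{pmatrix}a&0\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}0&0\\0&v\end{pmatrix},\qquad a>0,\quad 0<v<1. \tag{3.1}$$

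**Theorem 3.3.** *For the head (3.1), $\eta$ is an equilibrium. If $av<1$, it is the only one, and $\mathsf W_1(\Psi^k(\mu),\eta)\to0$ geometrically for every $\mu\in\mathrm{SG}(\mathbb R^2)$.*

*For all $a>0$ and $v\in(0,1)$, the error $\mathcal E_N=\mathbb E\,\mathsf W_1(\mu_N,\eta)$ satisfies the following as $N\to\infty$.*

*(a) If $a<1$, then $\mathcal E_N\ge N^{-\min\{1/2,\,1-a^2\}-o(1)}$.*

*(b) If $a=1$, then $\mathcal E_N=\exp\big(-(2+o(1))\sqrt{\log(1/v)\log N}\big)$.*

*(c) If $a>1$ and $\kappa=\dfrac{\log(1/v)}{2\log a}$, then*
$$\frac{c\,(\log N)^{-\kappa}}{\sqrt{\log\log N}}\le\mathcal E_N\le C(\log N)^{-\kappa}.$$

*The lower bounds already hold for the expected absolute value of the sample mean of the second coordinate.*

Part (a) shows that the exponent in the Wasserstein bound of Theorem 3.1(ii) is optimal. Parts (b) and (c) show that the condition $a<1$ is necessary for a polynomial rate. For $a>1$, accuracy $\epsilon$ requires $\exp(\epsilon^{-1/\kappa+o(1)})$ tokens. This occurs in two dimensions, even when $v$ is tiny and the equilibrium is unique and geometrically attracting.

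To see the mechanism, trace a token back to a token it attended to, and repeat. Along this path, the first coordinate approximately follows $\xi_{j+1}=a\xi_j+g_{j+1}$, with standard Gaussian $g_j$. The approximation lasts until the path reaches the edge $\sqrt{2\log N}$ of the sample. There, attention concentrates on a few tokens, whose noise does not average out. Each step costs a factor $v$. For $a>1$, the edge is reached after about $\log\log N/(2\log a)$ steps, which gives the exponent $\kappa$. The proof is in Appendix A.2.

### 3.3 Failure of the Law of Large Numbers Above the Threshold

For general sub-Gaussian noise, convergence itself can fail.

**Theorem 3.4.** *Let $a,\beta>0$ satisfy $a\beta>1$. There are a dimension $d$, a law $\eta\in\mathrm{SG}_{1,\beta}(\mathbb R^d)$, matrices with $\|A\|=a$ and $\|V\|=1$, and deterministic integers $t_J\to\infty$ with the following property. For every $v>0$, the tokens generated by the single head $(A,vV)$ satisfy*
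$$\liminf_{J\to\infty}\mathsf W_1(\mu_{t_J},\mu_{t_{J+1}})>0\quad\text{almost surely}.$$
*Almost surely, $\mu_N$ does not converge even weakly. Moreover, $\limsup_N\mathbb E\,\mathsf W_1(\mu_N,\nu)>0$ for every probability measure $\nu$.*

The identity is a transformer, so no version of Corollary 3.2 holds for $a\beta>1$, with any rate or any choice of limit. Theorems 3.1(i) and 3.4 together locate the threshold at $a\beta=1$.

The noise in the construction takes values at geometrically spaced levels. Once enough tokens have accumulated, level $j$ attends to level $j+1$ exactly when level $j+1$ does not attend to level $j+2$. The highest level seen so far has no level above it to attend to. Thus each new record reverses the behavior of a chain of lower levels, down to a level of fixed positive mass. The proof is in Appendix A.3.

## 4 Conclusion

For tokens generated by one attention layer with small value matrices, polynomial sample complexity survives up to a sharp threshold on the query–key matrices. Beyond the threshold, convergence can be logarithmically slow for Gaussian noise and can fail for general sub-Gaussian noise.

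Several questions remain open. We do not treat the boundary case $a\beta=1$ for general noise, and the dimension in Theorem 3.4 grows as $a\beta\downarrow1$. The bounds in Theorem 3.3(c) differ by a factor $\sqrt{\log\log N}$. Finally, our positive results allow any depth for the transformer that reads the tokens, but only one layer for the generator.

# Supplementary Materials

## A Proofs

### A.1 Proofs for Section 3.1: Sample Complexity Below the Threshold

For $b>0$, let $\Phi(x)=(b^{k/2}x^{\otimes k}/\sqrt{k!})_{k\ge0}$. This map takes values in a Hilbert space and satisfies $\langle\Phi(x),\Phi(y)\rangle=e^{b\langle x,y\rangle}$. Differentiation gives $\|D\Phi(x)u\|^2=(b\|u\|^2+b^2\langle x,u\rangle^2)e^{b\|x\|^2}$. Hence

$$\|\Phi(x)\|=e^{b\|x\|^2/2},\qquad \|D\Phi(x)\|\le C_b(1+\|x\|)e^{b\|x\|^2/2}. \tag{A.1}$$

Let $\mathcal M_b$ be the set of probability measures that integrate $\|\Phi\|$. For $\mu,\nu\in\mathcal M_b$, put
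$$\Phi(\mu)=\int\Phi\,d\mu,\qquad \mathsf D(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|,\qquad r_\mu=\sqrt{\tfrac2b\log\|\Phi(\mu)\|}.$$
Here $\|\Phi(\mu)\|\ge1$, because the component with $k=0$ equals $1$. Finally, let $M_\mu(t)=\int e^{\langle t,y\rangle}\mu(dy)$ and $m_\mu=\nabla\log M_\mu$. Then $\Gamma(\mu,z)=z+\sum_hV_hm_\mu(A_h^\top z)$.

**Proof of Theorem 3.1.** In case (i), take $b=a$, $p=2$, and $s=0$. In case (ii), set $\beta=2$ and $p=1/(1-\gamma)$, choose $b\in(a^2,1/p)$, and choose $s<1$ close to $1$. In the latter case,
$$b+a^2/b-a^2-1=(b-1)(b-a^2)/b<0.$$
Therefore, in both cases, there is $\epsilon>0$ such that

$$\frac{p(1+\epsilon)b}{2}<\frac1\beta,\qquad \frac{(1+\epsilon)b}{2}+\frac{a^2}{2}\Big(\frac1b-s\Big)<\frac1\beta. \tag{A.2}$$

In both cases we also have $1<p\le2$, $\gamma=1-1/p$, $s<1/b$, and $\int e^{\lambda\|z\|^2}d\eta<\infty$ for every $\lambda<1/\beta$. Write $v=\sum_h\|V_h\|$. The constants below do not depend on $v$. In case (i), they depend only on $\alpha,\beta,a$.

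*Step 1: Growth.* Lemma B.1 gives $\|\Gamma(\mu,z)\|\le(1+2av/b)\|z\|+vr_\mu$. For small $v$, it follows that

$$\|\Gamma(\mu,z)\|^2\le(1+\epsilon)\|z\|^2+\tfrac12r_\mu^2. \tag{A.3}$$

By (A.1) and the first inequality in (A.2), there is $C_0\ge1$ such that

$$\Big(\int\|\Phi\|^p\,d\Psi(\mu)\Big)^{1/p}\le C_0\|\Phi(\mu)\|^{1/2}\qquad\text{for all }\mu\in\mathcal M_b. \tag{A.4}$$

Thus $\Psi$ preserves $\mathcal K=\{\mu\in\mathcal M_b:\|\Phi(\mu)\|\le36C_0^2\}$. Also, every equilibrium $\mu^*\in\mathcal M_b$ has $\|\Phi(\mu^*)\|\le C_0^2$.

*Step 2: Contraction on $\mathcal K$.* Let $\mu,\nu\in\mathcal K$, and suppose that

$$M_\nu(t)\ge e^{s\|t\|^2/2-r_\nu\|t\|}\quad\text{for all }t. \tag{A.5}$$

Lemma B.1 then gives

$$\|\Gamma(\mu,z)-\Gamma(\nu,z)\|\le Cv\exp\Big(\frac{a^2}2\Big(\frac1b-s\Big)\|z\|^2+C\|z\|\Big)\mathsf D(\mu,\nu). \tag{A.6}$$

On the segment joining $\Gamma(\mu,z)$ and $\Gamma(\nu,z)$, (A.1) and (A.3) bound $\|D\Phi\|$ by $C(1+\|z\|)e^{(1+\epsilon)b\|z\|^2/2}$. Multiply this bound by (A.6), integrate against $\eta$, and use the second inequality in (A.2). For small $v$, we obtain

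$$\mathsf D(\Psi(\mu),\Psi(\nu))\le Cv\,\mathsf D(\mu,\nu)\le\tfrac14\mathsf D(\mu,\nu). \tag{A.7}$$

*Step 3: An equilibrium satisfying (A.5).* In case (i), Lemma B.1 shows that every $\nu\in\mathcal K$ satisfies (A.5). The iterates $\nu_k=\Psi^k(\delta_0)$ are therefore Cauchy for $\mathsf D$. By (A.6), $\Gamma(\nu_k,\cdot)$ converges pointwise to a map $f$. By (A.3) and dominated convergence, $\mathsf D(\nu_k,f_\#\eta)\to0$. Hence $\mu^*=f_\#\eta$ belongs to $\mathcal K$, and it is an equilibrium by (A.7).

In case (ii), $m_{\mathcal N(0,\Sigma)}(t)=\Sigma t$. Thus $\Psi(\mathcal N(0,\Sigma))=\mathcal N(0,LL^\top)$ with $L=I+\sum_hV_h\Sigma A_h^\top$. Fix $0<\tau<\min\{1-s,1/b-1\}$. For small $v$, the map $\Sigma\mapsto LL^\top$ preserves the set of symmetric matrices with $\|\Sigma-I\|\le\tau$. Brouwer's theorem gives an equilibrium $\mu^*=\mathcal N(0,\Sigma)$. By the choice of $\tau$, it lies in $\mathcal M_b$ and satisfies (A.5).

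*Step 4: Global bounds.* Suppose $x=\|\Phi(\mu)\|>36C_0^2$. Then $\mathsf D(\mu,\mu^*)\ge35x/36$, whereas (A.4) gives
$$\mathsf D(\Psi(\mu),\mu^*)\le C_0\sqrt x+C_0^2\le7x/36.$$
Also, (A.3) gives $\int\|\Gamma(\mu,\cdot)-\Gamma(\mu^*,\cdot)\|\,d\eta\le C(1+r_\mu)\le Cx$. Together with (A.6) and (A.7), these estimates show that every $\mu\in\mathcal M_b$ satisfies

$$\mathsf D(\Psi(\mu),\mu^*)\le\tfrac14\mathsf D(\mu,\mu^*),\qquad \int\|\Gamma(\mu,\cdot)-\Gamma(\mu^*,\cdot)\|\,d\eta\le C\,\mathsf D(\mu,\mu^*). \tag{A.8}$$

*Step 5: The generated sequence.* By (A.4), Minkowski's inequality, and induction on $n$,

$$\big(\mathbb E\|\Phi(X_n)\|^p\big)^{1/p}\le C_0^2. \tag{A.9}$$

The martingale differences $\Delta_i=\Phi(X_i)-\Phi(\Psi(\mu_{i-1}))$ are therefore bounded in $L^p$. In a Hilbert space, martingale differences satisfy $\mathbb E\|\sum_i\Delta_i\|^p\le C_p\sum_i\mathbb E\|\Delta_i\|^p$ for $1<p\le2$ (Pisier, 1975). We apply this to the identity
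$$n\big(\Phi(\mu_n)-\Phi(\mu^*)\big)=\sum_{i=1}^n\Delta_i+\sum_{i=0}^{n-1}\big(\Phi(\Psi(\mu_i))-\Phi(\mu^*)\big).$$
Put $u_n=(\mathbb E\,\mathsf D(\mu_n,\mu^*)^p)^{1/p}$. Using (A.8) and absorbing the term $i=0$ into the constant, we get
$$nu_n\le C_1n^{1-\gamma}+\frac14\sum_{i=1}^{n-1}u_i.$$
Since $\sum_{1\le i<n}i^{-\gamma}\le2n^{1-\gamma}$, induction yields $u_n\le2C_1n^{-\gamma}$. The second bound in (A.8) now gives $\mathbb E\|X_n-X_n^*\|\le Cu_{n-1}\le Cn^{-\gamma}$.

To bound $\mathsf W_1(\mu_N,\mu^*)$, couple $X_n$ with $X_n^*$ and apply the iid rate to $(X_n^*)$. ∎

**Proof of Corollary 3.2.** For $\mu\in\mathcal K$, we have
$$M_\mu(t)=\langle\Phi(t/b),\Phi(\mu)\rangle\le36C_0^2e^{\|t\|^2/(2b)}.$$
A Chernoff bound in each coordinate gives $\mathcal K\subset\mathrm{SG}_{\widehat\alpha,\widehat\beta}(\mathbb R^d)$, with $\widehat\alpha=72dC_0^2$ and $\widehat\beta=2d/b$. By Hölder continuity and Jensen's inequality, the event $\{\mu_N\in\mathcal K\}$ contributes at most $CN^{-\gamma_{\mathsf T}/d}$ to the expected error.

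The complementary event has probability at most $Cu_N^2\le C/N$. Attention outputs are convex combinations of values, so the error is always at most $C(1+\max_{n\le N}\|X_n\|)$. By (A.9), $\mathbb E\max_{n\le N}\|X_n\|^2\le C\log(1+N)$. By Cauchy–Schwarz, this event contributes at most $C\sqrt{\log(1+N)/N}$, which is of lower order. ∎

### A.2 Proofs for Section 3.2: Lower Bounds for Gaussian Noise

Write $Z_n=(U_n,G_n)$, so that $X_n=(U_n,Y_n)$. Let $\Pi$ be the $N\times N$ attention matrix,
$$\Pi_{ni}=\frac{e^{aU_nU_i}}{\sum_{l<n}e^{aU_nU_l}}\quad\text{for }i<n,\qquad \Pi_{ni}=0\quad\text{for }i\ge n.$$
It depends only on $U=(U_1,\dots,U_N)$. The recursion (2.1) reads $Y=G+v\Pi Y$, so

$$Y=\sum_{k\ge0}v^k\Pi^kG. \tag{A.10}$$

Put $R=\sqrt{2\log N}$ and $q_k=N^{-1}\mathbf 1^\top\Pi^k$. We regard $q_k$ both as a vector and as a sub-probability measure on $[N]$.

Define two sub-probability measures on pairs consisting of $U$ and indices $N\ge I_0>\dots>I_k\ge1$. With respect to the law of $U$ times counting measure, their densities are
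$$\mathbf P_k:\quad\frac1N\prod_{j<k}\Pi_{I_jI_{j+1}},\qquad\qquad \mathbf Q_k:\quad\frac1N\prod_{j<k}\frac{e^{a\xi_j\xi_{j+1}-a^2\xi_j^2/2}}{I_j-1},$$
where $\xi_j=U_{I_j}$. We call $(I_j,\xi_j)_{0\le j\le k}$ the *path*, and write $\mathbf P_k[F]$ and $\mathbf Q_k[F]$ for integrals. If $S\subset[N]$ depends only on $U$, then $\mathbb E\,q_k(S)=\mathbf P_k(I_k\in S)$.

The measure $\mathbf Q_k$ is generated by three independent ingredients.

1. The index $I_0$ is uniform on $[N]$, and $I_{j+1}$ is uniform on $[I_j-1]$. If $I_j\le1$, set $I_{j+1}=0$. Outcomes with $I_k=0$ are discarded.
2. The values on the path are $\xi_0=g_0$ and $\xi_{j+1}=a\xi_j+g_{j+1}$, with iid standard Gaussian $g_j$. Thus $\xi_j$ has variance $\sigma_j^2=\sum_{l=0}^ja^{2l}$.
3. The values $U_i$ off the path are iid standard Gaussian.

Probabilities written with $\mathbb P$ and involving $I_j$ or $\xi_j$ refer to these chains, before any outcomes are discarded.

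With iid uniform $\omega_j\in(0,1)$, we may take $I_0=\lceil N\omega_0\rceil$ and $I_{j+1}=\lceil(I_j-1)_+\omega_{j+1}\rceil$. Then $|I_{j+1}-I_j\omega_{j+1}|\le1$, and hence

$$|I_k-Ne^{-E_k}|\le k+1, \tag{A.11}$$

where $E_k=-\log(\omega_0\cdots\omega_k)$ is a sum of $k+1$ independent standard exponential variables.

For parameters $B>0$ and $n_0\ge1$, put

$$\mathcal G=\Big\{\max_{j\le k}|\xi_j|\le B,\ I_k\ge n_0\Big\},\qquad \delta=\frac{k^2e^{B^2/2}}{n_0}. \tag{A.12}$$

Lemma B.2 compares $\mathbf P_k$ with $\mathbf Q_k$ on $\mathcal G$.

**Proof of Theorem 3.3.** Throughout, $N$ is sufficiently large and $\ell=\log(1/v)$.

*Step 1: The equilibrium.* If $\mu$ is sub-Gaussian, then $\Psi(\mu)$ is the law of $(U_1,G_1+f(U_1))$ for some function $f$. Lemma B.1, with $b$ small, gives $|f(u)|\le C(1+|u|)$. One more application of $\Psi$ replaces $f$ by $u\mapsto v\,\mathbb Ef(au+g_0)$. Hence $\eta$, which corresponds to $f=0$, is an equilibrium, and
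$$\mathsf W_1(\Psi^{k+1}(\mu),\eta)\le v^k\,\mathbb E|f(\xi_k)|\le Cv^k\sigma_k.$$
This decays geometrically if $av<1$, which also proves uniqueness.

*Step 2: Reduction of the lower bounds.* The second coordinate is $1$-Lipschitz, so $\mathsf W_1(\mu_N,\eta)\ge|N^{-1}\sum_nY_n|$. By (A.10), given $U$, this sample mean is centered Gaussian with standard deviation $\|\sum_kv^kq_k\|$. The vectors $q_k$ have nonnegative entries. Thus, for every $k$ and every nonempty $S\subset[N]$,

$$\mathcal E_N\ge\sqrt{2/\pi}\;v^k\,\mathbb E\|q_k\|,\qquad \|q_k\|\ge q_k(S)/\sqrt{|S|}. \tag{A.13}$$

Taking $k=0$ gives $\mathcal E_N\ge cN^{-1/2}$.

*Step 3: Lower bounds for $a\le1$.* Let $1\le k\le KR$, with $K$ fixed, and put
$$\epsilon=R^{-1/4},\qquad n_0=Ne^{-k-\epsilon R},\qquad n_1=Ne^{-k+\epsilon R}.$$
Choose $B$ so that $\delta=1$ in (A.12). Then $R-C\le B\le R$. By (A.11) and Chebyshev's inequality, $\mathbb P(n_0\le I_k\le n_1)\to1$.

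Let $S=\{i\le\min(n_1,N):U_i\ge B-\epsilon\}$. Lemmas B.2(a) and B.3 give
$$\mathbb E\,q_k(S)\ge c\,\mathbb P(B-\epsilon\le\xi_k\le B)\ge c\,\epsilon\,\sigma_k^{-1}e^{-R^2/(2\sigma_k^2)}.$$
The right side exceeds $N^{-2}$, because $1\le\sigma_k^2\le k+1$.

The size of $S$ is binomial, with mean at most $n_1e^{-(B-\epsilon)^2/2}\le k^2e^{3\epsilon R}$. A Chernoff bound gives
$$\mathbb P(|S|>e^{4\epsilon R})\le\exp(-e^{4\epsilon R})=o(N^{-2}).$$
By (A.13),

$$\mathcal E_N\ge\exp\Big(-\ell k-\frac{R^2}{2\sigma_k^2}-3R^{3/4}\Big). \tag{A.14}$$

For $a<1$ and each fixed $k$, the right side is $N^{-1/\sigma_k^2-o(1)}$. Since $1/\sigma_k^2\to1-a^2$, this and Step 2 prove (a).

For $a=1$, we have $\sigma_k^2=k+1$. Taking $k=\lceil R/\sqrt{2\ell}\rceil$ in (A.14) gives $\mathcal E_N\ge e^{-(1+o(1))\sqrt{2\ell}R}$. This is the lower bound in (b).

*Step 4: Lower bound for $a>1$.* Fix $1/a<b_1<b_2<1$, and take
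$$k=\lceil\log R/\log a\rceil,\qquad B=b_2R,\qquad n_0=Ne^{-2k}.$$
Then $\delta\to0$, and $\sigma_k$ is of order $R$. By (A.11) and Lemma B.3,

$$\mathbf Q_k\big(\mathcal G\cap\{\xi_k\ge b_1R\}\big)\ge c. \tag{A.15}$$

Let $\pi_i\propto e^{\lambda U_i}$ be softmax weights on at most $N$ iid standard Gaussian variables, with $\lambda>0$. Gaussian integration by parts gives the overlap identity familiar from spin glasses (Talagrand, 2011):
$$\lambda\Big(1-\mathbb E\sum_i\pi_i^2\Big)=\mathbb E\sum_i\pi_iU_i\le\mathbb E\max_iU_i\le R.$$
Thus $\mathbb E\max_i\pi_i\ge1-R/\lambda$.

Under $\mathbf Q_k$, conditionally on the path, this bound applies to row $I_k$ of $\Pi$, with $\lambda=a\xi_k$. Define
$$F=\mathbf 1\{\xi_k\ge b_1R,\ I_k\ge n_0\}\max_i\Pi_{I_ki}.$$
Since $ab_1>1$, (A.15) gives $\mathbf Q_k[F\mathbf 1_{\mathcal G}]\ge c$. Lemma B.2(b), with $t$ a large constant, gives $\mathbf P_k[F]\ge c$.

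When $U_n>0$, the largest entry in row $n$ is at $i^*(n)=\arg\max_{i<n}U_i$. Let $S=\{i^*(n):n_0\le n\le N\}$. Then $\mathbb E\,q_{k+1}(S)\ge\mathbf P_k[F]\ge c$. The variable $U_i$ is a new maximum with probability $1/i$, so
$$\mathbb E|S|\le1+\sum_{n_0\le i<N}\frac1i\le2k+2.$$
Since $q_{k+1}(S)\le1$, we have $q_{k+1}(S)\le\|q_{k+1}\|^{1/2}|S|^{1/4}$. Cauchy–Schwarz now yields $\mathbb E\|q_{k+1}\|\ge c/\sqrt k$. By (A.13), $\mathcal E_N\ge cv^k/\sqrt k$. This is the lower bound in (c).

*Step 5: Upper bounds for $a\ge1$.* Couple $X_n$ with $Z_n$. We have $\mathbb E\big[|(\Pi G)_i|\bigm|U\big]\le\|\Pi_{i\cdot}\|$, so (A.10) gives

$$\mathcal E_N\le C\varepsilon_2(N)+\sum_{k\ge0}v^{k+1}\,\mathbf P_k\big[\|\Pi_{I_k\cdot}\|\big]. \tag{A.16}$$

Now fix $\epsilon\in(0,1)$, and allow the constants to depend on it. Put
$$t=(1-\epsilon)R,\qquad M=(1+\epsilon^2/4)R,\qquad n_0=N^{1-\epsilon^2/4},\qquad B=t/a.$$
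By a union bound and Chebyshev's inequality, the following statements hold with probability at least $1-N^{-c}$:

- $\max_{i\le N}|U_i|\le M$.
- Each of $\{i<n_0:U_i\ge t\}$ and $\{i<n_0:U_i\le-t\}$ has at least $n_0e^{-t^2/2}/R^2$ elements.

On this event, every $n\ge n_0$ with $|U_n|\le B$ satisfies
$$\|\Pi_{n\cdot}\|^2\le\max_i\Pi_{ni}\le\frac{R^2e^{t(M-t)+t^2/2}}{n_0}=\frac{R^2e^{M^2/2-(M-t)^2/2}}{n_0}\le R^2N^{-\epsilon^2/4}.$$
Every row has norm at most $1$, and the $U$-marginal of $\mathbf P_k$ is dominated by the law of $U$. Hence Lemma B.2(a) gives
$$\mathbf P_k\big[\|\Pi_{I_k\cdot}\|\big]\le N^{-c}+1-\mathbf P_k(\mathcal G)\le N^{-c}+\delta+\mathbb P(I_k<n_0)+\sum_{j\le k}\mathbb P(|\xi_j|>B).$$

For $k\le(\log N)^{2/3}$, we have $\delta\le N^{-c}$. In the same range, (A.11), Markov's inequality, and $\mathbb Ee^{E_k/2}=2^{k+1}$ give $\mathbb P(I_k<n_0)\le N^{-c}$. For larger $k$, we bound the row norm by $1$. Substitution in (A.16) yields
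$$\mathcal E_N\le CN^{-c}+Cv^{(\log N)^{2/3}}+C\sum_{j\ge0}v^je^{-B^2/(2\sigma_j^2)}.$$

If $a=1$, then
$$(1-\epsilon)\ell(j+1)+\frac{B^2}{2(j+1)}\ge B\sqrt{2(1-\epsilon)\ell}.$$
The last sum is therefore at most $C\exp\big(-(1-\epsilon)^{3/2}\sqrt{2\ell}R\big)$. Letting $\epsilon\downarrow0$ proves (b).

If $a>1$, then $\sigma_j^2\le Ca^{2j}$. With $j_*=\log R/\log a$, the sum is at most
$$v^{j_*}\sum_{j\ge0}v^{j-j_*}\exp\big(-ca^{2(j_*-j)}\big)\le Cv^{j_*}\le C(\log N)^{-\kappa}.$$
This proves (c). ∎

### A.3 Proofs for Section 3.3: Failure of the Law of Large Numbers Above the Threshold

**Proof of Theorem 3.4.** Multiplying the noise by $\lambda$ and $A$ by $\lambda^{-2}$ multiplies every token by $\lambda$ and preserves $a\beta$. We may therefore assume $a>1$ and $\beta>1$.

*Step 1: Construction.* Choose a large integer $m\ge2$ that is not divisible by $3$. By the intermediate value theorem on $[(1+a)/2,a]$, there is $\rho>1$ with
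$$\rho+\rho^{1-m}=a.$$
Put $r_j=\rho^j$. Let $(e_j)$ be the standard basis of $\mathbb R^m$, indexed modulo $m$, and let $\mathsf Se_j=e_{j+1}$. Let $(f_j)$ be the standard basis of $\mathbb R^3$, indexed modulo $3$.

Write tokens as $x=(u,q,y,w)\in\mathbb R^m\times\mathbb R^3\times\mathbb R^3\times\mathbb R^3$, so that $d=m+9$. Define
$$\langle x,Ax'\rangle=a\langle\mathsf Su,u'\rangle-\langle q,w'\rangle,\qquad Vx=(0,0,0,y).$$
Then $\|A\|=a$ and $\|V\|=1$. The noise law is $\eta=\sum_{j\ge0}p_j\delta_{z_j}$, where $z_0=0$ and
$$z_j=(r_je_j,\ j^2f_{j+2},\ f_j,\ 0),\qquad p_j=c_0e^{j^2-r_j^2}\qquad(j\ge1).$$
Since $\beta>1$, we can choose $c_0>0$ so that $\sum_{j\ge1}p_je^{\|z_j\|^2/\beta}\le1$. The remaining mass is $p_0$. Markov's inequality shows that $\eta\in\mathrm{SG}_{1,\beta}(\mathbb R^d)$.

Say that token $n$ has *level* $L_n=j$ if $Z_n=z_j$. The token $X_n$ differs from $Z_n$ only in its last block $w_n$. The number $\langle f_k,w_n\rangle$ is $v$ times the attention that token $n$ pays to positive levels congruent to $k$ modulo $3$. In particular, it lies in $[0,v]$. A query of level $j\ge1$ gives a token $i$ of level $l$ the score

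$$a\,r_jr_l\,\mathbf 1\{l\ge1,\ l\equiv j+1\ (\mathrm{mod}\ m)\}-j^2\langle f_{j+2},w_i\rangle. \tag{A.17}$$

*Step 2: Level counts.* For $l\ge1$, let $N_l(n)=\#\{i\le n:L_i=l\}$ and $T_l=l^2/p_l$. The averages $N_l(n)/n$ form a reverse martingale. The $L^1$ and $L^2$ maximal inequalities show that the two statements

$$N_l(n)\le l^2np_l\ \text{ for all }n,\qquad \tfrac12np_l\le N_l(n)\le2np_l\ \text{ for all }n\ge T_l \tag{A.18}$$

fail with probabilities at most $l^{-2}$ and $4l^{-2}$, respectively. By Borel–Cantelli, almost surely (A.18) holds for all large $l$. Almost surely, also $N_l(n)/n\to p_l$ for every $l$.

Fix such a realization, and fix $v>0$. From now on, constants and the meaning of "large $j$" may depend on both, but never on $n$. In particular, $N_l(n)\le Cl^2np_l$ for all $l\ge1$ and all $n$.

*Step 3: Each level attends to only two levels.* Let $L_{n+1}=j$ be large, and put $j^+=j+1$ and $j^-=j+1-m$. By (A.18), $n+1\ge1/(j^2p_j)$. Since $j^-<j$, this implies $n\ge T_{j^-}$.

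The identity $ar_j=r_{j^+}+r_{j^-}$ gives, for $l\ge1$,

$$p_le^{ar_jr_l}=c_0\exp\big(l^2+r_{j^+}r_{j^-}-(r_l-r_{j^+})(r_l-r_{j^-})\big). \tag{A.19}$$

We compare the unnormalized softmax weights of three groups of tokens.

- Level $j^-$ has total weight at least $\frac12c_0n\exp(r_{j^+}r_{j^-}-vj^2)$.
- Level $0$ and the levels $l\not\equiv j+1\pmod m$ have total weight at most $n$.
- Every remaining level $l\ne j^\pm$ satisfies $l\ge j^++m$ or $l\le j^--m$. Hence $(r_l-r_{j^+})(r_l-r_{j^-})\ge c\,r_{\max(j,l)}^2$. These levels have total weight at most $Cn\,e^{r_{j^+}r_{j^-}}\sum_{l\ge1}l^2\exp(l^2-cr_{\max(j,l)}^2)$.

It follows that

$$\text{a token of large level }j\text{ pays attention at most }e^{-cr_j^2}\text{ outside the levels }j^+\text{ and }j^-. \tag{A.20}$$

*Step 4: Consecutive levels behave oppositely.* Let $\theta_i$ be the attention that token $i$ pays to level $L_i+1$. Call token $i$ *on* if $\theta_i\ge1/2$, and *off* if $\theta_i\le e^{-L_i}$.

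Up to the error in (A.20), tokens of level $j^+$ attend to levels $j+2$ and $j+2-m$. Tokens of level $j^-$ attend to levels $j+2-m$ and $j+2-2m$. Neither $m$ nor $2m$ is divisible by $3$. Therefore, for large $j$, the term $j^2\langle f_{j+2},w_i\rangle$ in (A.17) lies in
$$[vj^2\theta_i,\ vj^2\theta_i+\log2]\ \text{ if }L_i=j^+,\qquad [0,\log2]\ \text{ if }L_i=j^-.$$

For $L_{n+1}=j$, let $O_{n+1}$ be the attention paid to level $j^+$ divided by that paid to level $j^-$. Put $s_j=(j^+)^2-(j^-)^2=m(2j+2-m)$. By (A.17)–(A.19), $O_{n+1}$ is within a factor $4$ of

$$\frac{e^{s_j}}{np_{j+1}}\sum_{i\le n:\,L_i=j+1}e^{-vj^2\theta_i}. \tag{A.21}$$

**Claim.** Let $j$ be large, and let $\tau\ge T_{j+1}$ and $t$ be integers. Put $\tau'=\tau\lceil e^{j^2}\rceil$. If all tokens of level $j+1$ with index in $(\tau,t]$ are off, then all tokens of level $j$ with index in $(\tau',t]$ are on. The same holds with on and off exchanged.

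To prove the claim, let $L_{n+1}=j$ with $\tau'\le n<t$.

Suppose first that the tokens of level $j+1$ are off. By (A.18), at least $(n/2-2\tau)p_{j+1}\ge np_{j+1}/4$ terms of the sum in (A.21) are at least $1/2$. Thus $O_{n+1}\ge e^{s_j}/32\ge3$. By (A.20), token $n+1$ is on.

Suppose instead that they are on. The sum is then at most $2\tau p_{j+1}+2np_{j+1}e^{-vj^2/2}$. Since $s_j=O(j)$,
$$\theta_{n+1}\le O_{n+1}\le8e^{s_j}\big(e^{-j^2}+e^{-vj^2/2}\big)\le e^{-j}.$$
Thus token $n+1$ is off, and the claim follows.

*Step 5: Oscillation.* Define the deterministic times
$$t_J=\Big\lfloor\frac1{2(J+1)^2p_{J+1}}\Big\rfloor.$$
For large $J$, (A.18) shows that level $J+1$ is absent up to time $t_J$. All tokens of level $J$ up to that time are therefore off.

Fix one large level $j$. Starting from $\tau=\lceil T_J\rceil$, apply the claim successively at levels $J-1,J-2,\dots,j$. This is allowed because $T_l$ is increasing for large $l$. We conclude that the tokens of level $j$ with index in $(\lceil T_J\rceil e^{J^3},\,t_J]$ are all on if $J-j$ is odd, and all off if $J-j$ is even. The omitted indices are a vanishing fraction of $t_J$, because
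$$\log\frac{t_J}{\lceil T_J\rceil e^{J^3}}=(\rho^2-1)\rho^{2J}-O(J^3)\to\infty.$$

Let $\psi$ be a bounded Lipschitz function on $\mathbb R^m$ that equals $1$ at $r_je_j$ and vanishes at $0$ and at every other $r_le_l$. Put
$$\varphi(x)=\psi(u)\min\{v,|\langle f_{j+1},w\rangle|\}.$$
This function is bounded and Lipschitz. It vanishes on tokens whose level is not $j$. On tokens of level $j$, (A.20) gives $v\theta_n\le\varphi(X_n)\le v(\theta_n+e^{-cr_j^2})$. Hence
$$\liminf_{\substack{J\to\infty\\J-j\text{ odd}}}\int\varphi\,d\mu_{t_J}\ge\frac{vp_j}2,\qquad \limsup_{\substack{J\to\infty\\J-j\text{ even}}}\int\varphi\,d\mu_{t_J}\le\frac{vp_j}4.$$

This proves both almost sure statements. Fatou's lemma gives $\liminf_J\mathbb E\,\mathsf W_1(\mu_{t_J},\mu_{t_{J+1}})>0$, and the last statement follows from the triangle inequality. ∎

## B Auxiliary Lemmas

### B.1 Attention and the Exponential Kernel

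We use the notation of Appendix A.1.

**Lemma B.1.** *For $\mu,\nu\in\mathcal M_b$ and $t\in\mathbb R^d$,*
$$M_\mu(t)\ge e^{-r_\mu\|t\|},\qquad \|m_\mu(t)\|\le r_\mu+\frac2b\|t\|,$$
*and*
$$\|m_\mu(t)-m_\nu(t)\|\le C_b(1+r_\mu+\|t\|)\,\frac{e^{\|t\|^2/(2b)}}{M_\nu(t)}\,\mathsf D(\mu,\nu).$$

**Proof.** Write $\Lambda=\log M_\mu$, $r=r_\mu$, and $m=m_\mu(t)$. The identity $M_\mu(t')=\langle\Phi(t'/b),\Phi(\mu)\rangle$ gives $\Lambda(t')\le br^2/2+\|t'\|^2/(2b)$. Convexity gives $\Lambda(bm)\ge\Lambda(t)+\langle m,bm-t\rangle$. Combining the two,
$$\frac b2(\|m\|^2-r^2)\le\langle m,t\rangle-\Lambda(t).$$
At $t=0$, this shows $\|m_\mu(0)\|\le r$. Convexity then gives $\Lambda(t)\ge-r\|t\|$, which is the first assertion. The right side of the display is therefore at most $\|t\|(\|m\|+r)$, which proves the second.

For the third assertion, use the identity
$$m_\mu-m_\nu=\frac{\nabla(M_\mu-M_\nu)-m_\mu\,(M_\mu-M_\nu)}{M_\nu}.$$
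Since $(M_\mu-M_\nu)(t)=\langle\Phi(t/b),\Phi(\mu)-\Phi(\nu)\rangle$, the bound follows from (A.1) and the second assertion. ∎

### B.2 Paths Through the Attention Matrix

We use the notation of Appendix A.2, with $\mathcal G$ and $\delta$ as in (A.12).

**Lemma B.2.**

*(a) If $F\ge0$ depends only on the path, then $\mathbf P_k[F]\ge e^{-\delta}\,\mathbf Q_k[F\mathbf 1_{\mathcal G}]$.*

*(b) If $0\le F\le1$ depends only on the path and on $(U_i)_{i<I_k}$, then for every $t>0$,*
$$\mathbf P_k[F]\ge e^{-\delta-t}\big(\mathbf Q_k[F\mathbf 1_{\mathcal G}]-1/t\big).$$

**Proof.** For $j<k$ and $i<I_j$, set
$$h_{ji}=\frac{e^{a\xi_jU_i-a^2\xi_j^2/2}-1}{I_j-1}.$$
Then
$$\frac{d\mathbf P_k}{d\mathbf Q_k}=\prod_{j<k}\Big(1+\sum_{i<I_j}h_{ji}\Big)^{-1}\ge\exp\Big(-\sum_{j,i}h_{ji}\Big).$$
Split the last sum as $H_0+H_1+H_2$. Here $H_0$ contains the terms with $i$ on the path, $H_1$ those with $i<I_k$, and $H_2$ the rest.

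We have $a\xi_j\xi_l-a^2\xi_j^2/2\le\xi_l^2/2$, and $I_j-1\ge I_k$ for $j<k$. The sum $H_0$ has at most $k^2$ terms, so $H_0\le\delta$ on $\mathcal G$.

Under $\mathbf Q_k$, conditionally on the path, $H_1$ and $H_2$ are centered, and $H_2$ is independent of $(U_i)_{i<I_k}$. Conditional Jensen's inequality proves (a). In the setting of (b), it gives
$$\mathbf P_k[F]\ge e^{-\delta}\,\mathbf Q_k[Fe^{-H_1}\mathbf 1_{\mathcal G}].$$

Given $I_j$, the mean of $(I_{j+1}-1)_+$ is at most $(I_j-1)_+/2$. Therefore
$$\mathbf Q_k[(H_1)_+]\le\sum_{j<k}\mathbf Q_k\Big[\frac{I_k-1}{I_j-1}\Big]\le\sum_{j<k}2^{j-k}\le1.$$
Thus $\mathbf Q_k(H_1>t)\le1/t$, which proves (b). ∎

**Lemma B.3.** *Let $(\xi_j)$ be the Gaussian chain of Appendix A.2, and suppose $k+1\le KB$. There is $c=c(a,K)>0$ such that, on the event $\{|\xi_k|\le B\}$,*
$$\mathbb P\Big(\max_{j\le k}|\xi_j|\le B\Bigm|\xi_k\Big)\ge c.$$

**Proof.** For $j<k$, write $\xi_j=c_j\xi_k+\zeta_j$, where $(\zeta_j)$ is centered Gaussian and independent of $\xi_k$. For $a\ne1$, convexity of $\sinh$ on $[0,\infty)$ gives
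$$0<c_j=\frac{a^{k-j}\sigma_j^2}{\sigma_k^2}=\frac{\sinh((j+1)|\log a|)}{\sinh((k+1)|\log a|)}\le\frac{j+1}{k+1}.$$
For $a=1$, we have $c_j=(j+1)/(k+1)$. In both cases, $(1-c_j)B\ge(k-j)/K$. It therefore suffices that $|\zeta_j|\le(k-j)/K$ for all $j<k$.

If $a<1$, then $\operatorname{Var}\zeta_j\le\sigma_j^2\le1/(1-a^2)$. If $a\ge1$, then $\operatorname{Var}\zeta_j\le\operatorname{Var}(\xi_j-a^{j-k}\xi_k)\le k-j$. Thus $\operatorname{Var}\zeta_j\le C_a(k-j)$ in every case.

Šidák's inequality (1967) states that a centered Gaussian vector satisfies $\mathbb P(|\zeta_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|\zeta_j|\le t_j)$. The required probability is therefore at least
$$\prod_{l\ge1}\mathbb P\Big(|g_0|\le\frac{\sqrt l}{K\sqrt{C_a}}\Big)>0.\qquad∎$$
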